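# Optimal resampling and reweighting: exponential local convergence and matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling and reweighting (RR) the terms of a finite sum is a standard way to reduce the variance of stochastic gradient descent. An and Ying proved that, with step sizes of order $k^{-p}$, their RR scheme approaches a nondegenerate local minimum with mean square error $O(k^{-p})$. Conventional importance sampling can improve only the constant in this bound.

We show that RR can improve the rate itself. If the individual gradients at the minimum span the parameter space, then an unbiased scheme that moves along one positively weighted gradient per step converges as fast as gradient descent. For $p<1$ its error is $\exp(-\Theta(k^{1-p}))$, without interpolation or control variates. The spanning condition is generic when there are more terms than parameters. When it fails, we find the best possible constant in front of $k^{-p}$, for every batch size. Lower bounds over all adaptive unbiased RR schemes with bounded stochastic gradients match both results. We also treat degenerate minima and arbitrary starting points.

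## 1. Introduction

We study the minimization of a non-convex empirical loss
$$L(\theta)=\frac1n\sum_{i=1}^n l_i(\theta),\qquad \theta\in\mathbb R^d .$$
At a local minimum $\theta_*$ the gradients $g_i=\nabla l_i(\theta_*)$ sum to zero, but they are usually nonzero. Stochastic gradient descent (SGD) therefore keeps fluctuating around $\theta_*$, and a few large gradients can dominate its error.

To balance the terms, An and Ying [1] draw the index $j$ with probability proportional to $\|\nabla l_j(\theta_k)\|$ and reweight the gradient so that its mean is $\nabla L(\theta_k)$. Their main theorem assumes $\nabla^2L\succeq\alpha I$ and $\|\nabla l_i\|\le\sigma_i$ near $\theta_*$, and uses the step sizes
$$\eta_k=\frac{\gamma}{(k+m)^p},\qquad p\in(1/2,1],\qquad 2\alpha\gamma>1\ \text{ if }p=1. \tag{1.1}$$
Put $\iota=1/\gamma$ if $p=1$ and $\iota=0$ otherwise. For large $m$ and a starting point close to $\theta_*$, the event $E_\infty$ that the iterates stay near $\theta_*$ has probability at least $1-\delta$, and
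$$\mathbb E\big[\|\theta_k-\theta_*\|^2\mid E_\infty\big]\le\frac{(1+o(1))\,\eta_k}{(1-\delta)(2\alpha-\iota)}\cdot\frac1n\sum_{i=1}^n\sigma_i^2 . \tag{1.2}$$

Sampling by gradient norms is often called optimal. That statement presupposes the *conventional weights*: an index drawn with probability $q_i$ receives the weight $1/(nq_i)$. These are $n$ constraints, whereas matching the drift $\nabla L$ takes only $d$. This paper determines what the remaining freedom can achieve.

### 1.1. Main contributions

Write $t_k=\sum_{l<k}\eta_l$.

1. We identify the unbiased RR scheme of least variance. If $g_1,\dots,g_n$ span $\mathbb R^d$, it improves (1.2), with the same step sizes, to
$$\mathbb E\big[\|\theta_k-\theta_*\|^2\mid E_\infty\big]\le(1+\delta)\,\|\theta_1-\theta_*\|^2e^{-2\alpha t_k}$$
(Theorem 3.5). The hypothesis says that the gradient covariance at $\theta_*$ is nonsingular.
2. If the $g_i$ do not span, the best worst-case error with batch size $b$ is $(\Gamma_b^2+o(1))\eta_k/(2\alpha-\iota)$, where $\Gamma_b$ is the value of an explicit convex program. Both regimes are sharp, including their constants (Theorem 3.8). In particular, single-sample unbiased RR can beat the rate $k^{-p}$ on all smooth losses with given $g_i$ if and only if their span is $\mathbb R^d$ or $\{0\}$.
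3. Under the spanning condition we remove the Hessian assumption and allow constant step sizes (Theorem 3.10). A closed-form variant converges exponentially to a local minimum, almost surely and from every non-critical starting point (Theorem 3.11).

Our schemes use the directions of the $n$ gradients as well as their norms. The results describe what resampling and reweighting can achieve, and we claim no computational advantage over gradient descent or control variates [13]. Remark 3.7 discusses the cost.

### 1.2. Related work

Importance sampling for SGD was developed in [16, 22]. Adaptive methods that approach the variance of ideal importance sampling appear in [17, 10, 2]. They use conventional weights, and El Hanchi and Stephens [10] note that their method does not recover the linear rate of control variates. The local analysis in [1] follows [15]. It has since been extended to Łojasiewicz minima by Weissmann et al. [21]; see also [14] for the Polyak–Łojasiewicz case. None of these rates is faster than $1/k$ when the noise persists at the minimum.

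Faster rates are known in other settings. Cyclic sampling is biased and reaches a squared error of order $k^{-2}$ [12]. Well-chosen permutations can converge exponentially in dimension one [19], but not in general [19, 5]. For least squares, the extended Kaczmarz method [23] converges linearly by correcting the residuals. SGD itself converges linearly on strongly convex losses under the strong growth condition [20], which for conventional weights forces every $g_i$ to vanish.

Several of our ingredients have earlier sources. Lemma 3.1 is a one-sided version of Elfving's theorem on optimal design [11]. Representing a gradient through the convex hull of a dictionary is used for quantization in [24]. Carathéodory sampling [7] and balanced sampling [9] match a full mean with a batch whose size exceeds the dimension. Formula (3.4) is a nonnegative modification of calibration weights [8]. To our knowledge, the resulting rates for single-sample unbiased schemes and the matching lower bounds are new.

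## 2. Main idea from a motivating example

Let $x_1,x_2,x_3$ be unit vectors in the plane at mutual angles $2\pi/3$, and let $l_i(\theta)=\frac12\|\theta-x_i\|^2$. Then $\nabla L(\theta)=\theta$. All three gradients have norm one at the minimum, so sampling by norms gains nothing there.

For $0<\|\theta\|\le1/2$, use instead the probabilities and the weight
$$q_j=\frac13\Big(1-(1-2\|\theta\|)\frac{\langle x_j,\theta\rangle}{\|\theta\|}\Big),\qquad w=2\|\theta\| .$$
Since $\sum_jx_j=0$ and $\sum_jx_jx_j^\top=\frac32I$, the stochastic gradient $V=w\nabla l_j(\theta)$ satisfies
$$\mathbb EV=2\|\theta\|\theta+(1-2\|\theta\|)\theta=\nabla L(\theta),\qquad\|V\|\le3\|\theta\|.$$
The drift is unchanged, and the noise now vanishes at the minimum.

Next, place the same three points in the plane $\{y=0\}$ of $\mathbb R^3$. The last coordinate of every $\nabla l_i(\theta)$ equals $y$. When $y\ne0$, unbiasedness therefore forces $\mathbb Ew=1$, and so $\mathbb E\|V\|\ge1-\|\theta\|$. One direction missed by the gradients at the minimum is enough to keep the noise at full strength. The general results follow these two cases.

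## 3. Analysis of the general case

Throughout, each $l_i$ is continuously differentiable and $\|\cdot\|$ is the Euclidean norm.

### 3.1. The optimal RR scheme

An *RR scheme with batch size* $b\in\{1,\dots,n\}$ is a recursion
$$\theta_{k+1}=\theta_k-\eta_kV_k,\qquad V_k=\sum_{i=1}^nw_{k,i}\nabla l_i(\theta_k), \tag{3.1}$$
where the random vector $w_k\in\mathbb R_+^n$ has at most $b$ nonzero entries. Its law may depend on the functions $l_i$ and on the history $\mathcal F_k$ before step $k$. The scheme is *unbiased* if $\mathbb E[V_k\mid\mathcal F_k]=\nabla L(\theta_k)$. SGD and the scheme of [1] are unbiased with $b=1$.

For each set $S$ of $b$ indices, let $\mathcal C_S(\theta)$ be the closed convex cone generated by $\nabla l_i(\theta)$, $i\in S$. Define
$$N_b(\theta)=\min\Big\{\sum_S\|v_S\|\ :\ v_S\in\mathcal C_S(\theta),\ \sum_Sv_S=\nabla L(\theta)\Big\}. \tag{3.2}$$
The minimum is attained. A minimizer and its weights can be chosen as semialgebraic, hence measurable, functions of the gradients.

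The **optimal RR scheme** draws $S$ with probability $\|v_S\|/N_b$ and uses $V=N_b\,v_S/\|v_S\|$. It uses $V=0$ if $N_b=0$.

**Lemma 3.1.** *The optimal RR scheme is unbiased and has $\|V\|=N_b(\theta)$. Every unbiased RR step with batch size $b$ satisfies $\mathbb E\|V\|^2\ge N_b(\theta)^2$.*

*Proof.* The first statement follows from the definition. For the second, assign to each $w$ a set $S(w)$ of size $b$ containing its support. The vectors $v_S=\mathbb E[V\mathbf 1_{S(w)=S}]$ are feasible in (3.2). Hence $(\mathbb E\|V\|^2)^{1/2}\ge\mathbb E\|V\|\ge\sum_S\|v_S\|\ge N_b$. ∎

To estimate $N_b$, write $\frac1n\nabla l_i(\theta)=c_iu_i$ with $c_i=\frac1n\|\nabla l_i(\theta)\|$, taking $u_i=0$ if $c_i=0$. Set
$$C(\theta)=\sum_ic_i,\qquad M(\theta)=\sum_ic_iu_iu_i^\top .$$
The matrix $M$ is continuous in $\theta$. It is invertible exactly when the gradients span $\mathbb R^d$. We have
$$N_b\le N_1=\min\Big\{\sum_is_i\ :\ s_i\ge0,\ \sum_is_iu_i=\nabla L\Big\}. \tag{3.3}$$
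Every feasible $s$ gives an unbiased single-sample step: draw $j$ with probability proportional to $s_j$ and use $V=(\sum_is_i)u_j$. The choice $s_i=c_i$ is the scheme of [1], so $N_b\le C$.

**Lemma 3.2.** *Suppose $M(\theta)$ is invertible, and let $z=M^{-1}\nabla L$. Then*
$$s_i=c_i\,\frac{2\|z\|+\langle u_i,z\rangle}{1+2\|z\|} \tag{3.4}$$
*is feasible in (3.3), and*
$$N_b\le\sum_is_i\le 3C\min\big\{\|M^{-1}\nabla L\|,\tfrac12\big\}.$$
*In particular, if the gradients span $\mathbb R^d$ at a point, then $N_b\le\sum_is_i\le\rho\|\nabla L\|$ near that point, for some constant $\rho\ge1$.*

*Proof.* The numerator in (3.4) lies between $\|z\|$ and $3\|z\|$. This gives $s_i\ge0$ and the upper bound. Moreover,
$$\sum_is_iu_i=\frac{2\|z\|\nabla L+Mz}{1+2\|z\|}=\nabla L .$$
The last claim follows from the continuity of $C$ and $M$. ∎

The **tilted RR scheme** is the single-sample scheme that uses (3.4) where $M$ is invertible and $s_i=c_i$ elsewhere. It requires one linear solve in place of the minimization (3.2).

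### 3.2. Stability analysis

In Sections 3.2–3.4 we use the step sizes (1.1) and translate $\theta_*$ to the origin. We assume that $\nabla L(0)=0$ and $\alpha I\preceq\nabla^2L\preceq BI$ on the open ball $\mathcal U$ of radius $R$. The starting point lies in the ball $\mathcal U_1$ of radius $R/2$. Set
$$D_k=\|\theta_k\|^2,\qquad\tau=\min\{k:\theta_k\notin\mathcal U\},\qquad E_k=\{\tau>k\},\qquad E_\infty=\{\tau=\infty\}.$$

Call a scheme *$G$-admissible* if, on $E_k$, its $k$-th step is unbiased and $\|V_k\|\le G$. SGD, the scheme of [1] and our two schemes are all admissible for suitable $G$. On $E_k$, an admissible scheme satisfies
$$\mathbb E[D_{k+1}\mid\mathcal F_k]=D_k-2\eta_k\langle\theta_k,\nabla L(\theta_k)\rangle+\eta_k^2\,\mathbb E[\|V_k\|^2\mid\mathcal F_k]. \tag{3.5}$$

The next two lemmas use standard stochastic approximation arguments. We need them in a form that controls the conditioning on $E_\infty$ from both sides. Their proofs are in Appendices A and B.

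**Lemma 3.3.** *Let $A>0$. There is $m_0=m_0(\alpha,R,G,\gamma,p,A)$ such that, for $m\ge m_0$, every $G$-admissible scheme satisfies*
$$\mathbb E\big[e^{At_\tau}\mathbf 1_{\tau<\infty}\big]\le\epsilon_m:=\sum_{l\ge1}\exp\Big(-\frac{\alpha R^2}{64G^2\eta_l}\Big).$$
*In particular $\mathbb P(E_\infty)\ge1-\epsilon_m$, and $\epsilon_m\to0$ as $m\to\infty$.*

**Lemma 3.4.** *Consider a $G$-admissible scheme with $m\ge m_0(\alpha,R,G,\gamma,p,3/\gamma)$ and $\epsilon_m<1$. Let $\phi\ge0$ be continuous on $\mathbb R^d$. If $\mathbb E[\|V_k\|^2\mid\mathcal F_k]\le\phi(\theta_k)$ on $E_k$ for every $k$, then*
$$\limsup_{k\to\infty}\eta_k^{-1}\mathbb E[D_k\mid E_\infty]\le\frac{\phi(0)}{2\alpha-\iota}.$$
*If instead $\mathbb E[\|V_k\|^2\mid\mathcal F_k]\ge\phi(\theta_k)$ on $E_k$ for every $k$, then*
$$\liminf_{k\to\infty}\eta_k^{-1}\mathbb E[D_k\mid E_\infty]\ge\frac{\phi(0)}{2B-\iota}.$$

### 3.3. Local convergence analysis

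For $\lambda\in\mathbb R_+^n$ write $g(\lambda)=\sum_i\lambda_ig_i$, and define
$$\Phi_b(\lambda)=\min\Big\{\sum_{|S|=b}\|g(\lambda^S)\|:\ \lambda^S\ge0,\ \operatorname{supp}\lambda^S\subseteq S,\ \sum_S\lambda^S=\lambda\Big\},\qquad\Gamma_b=\Phi_b\big(\tfrac1n,\dots,\tfrac1n\big). \tag{3.6}$$
Thus $\Gamma_b$ is the least total gradient norm obtained by splitting $L$ into weighted groups of $b$ terms. In particular,
$$\Gamma_b^2\le\Gamma_1^2=\Big(\frac1n\sum_i\|g_i\|\Big)^2\le\frac1n\sum_i\sigma_i^2 .$$

**Theorem 3.5.** *Fix a batch size $b$ and $\delta\in(0,1)$. For all sufficiently large $m$ and every $\theta_1\in\mathcal U_1$, the optimal RR scheme satisfies $\mathbb P(E_\infty)\ge1-\delta$ and the following bounds.*

*(a) If $g_1,\dots,g_n$ span $\mathbb R^d$, then*
$$\mathbb E\big[\|\theta_k-\theta_*\|^2\mid E_\infty\big]\le(1+\delta)\,\|\theta_1-\theta_*\|^2\,e^{-2\alpha t_k}\qquad\text{for all }k\ge1. \tag{3.7}$$
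*The same holds if $\Gamma_b=0$ and the $\nabla l_i$ are Lipschitz on $\mathcal U$.*

*(b) In all cases,*
$$\limsup_{k\to\infty}\ \eta_k^{-1}\,\mathbb E\big[\|\theta_k-\theta_*\|^2\mid E_\infty\big]\le\frac{\Gamma_b^2}{2\alpha-\iota}. \tag{3.8}$$

*Proof.* Since $N_b\le C$, the scheme is $G$-admissible with $G=\sup_{\mathcal U}C$. Lemma 3.3 gives the bound on $\mathbb P(E_\infty)$.

Let $(\lambda^S)$ attain $\Gamma_b$ in (3.6). At every $\theta$, the vectors $v_S=\sum_i\lambda_i^S\nabla l_i(\theta)$ are feasible in (3.2). Therefore
$$N_b(\theta)\le\psi(\theta):=\sum_S\Big\|\sum_i\lambda_i^S\nabla l_i(\theta)\Big\|,\qquad\psi(0)=\Gamma_b .$$
Lemma 3.4 with $\phi=\psi^2$ proves (b).

In both cases of (a), we have $N_b(\theta)=O(\|\theta\|)$ near the origin. In the first case this follows from Lemma 3.2 and $\|\nabla L(\theta)\|\le B\|\theta\|$. In the second, $\psi$ is Lipschitz and vanishes at the origin. Also, $N_b$ is bounded on $\mathcal U$ and $\langle\theta,\nabla L(\theta)\rangle\ge\alpha\|\theta\|^2$. Hence there is a constant $K$ with
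$$N_b(\theta)^2\le K\langle\theta,\nabla L(\theta)\rangle\qquad\text{on }\mathcal U .$$
Take $m$ so large that $K\eta_1\le1$. By (3.5), on $E_k$,
$$\mathbb E[D_{k+1}\mid\mathcal F_k]\le\big(1-\alpha\eta_k(2-K\eta_k)\big)D_k. \tag{3.9}$$
Since $E_\infty\subseteq E_{k+1}\subseteq E_k$, iterating gives
$$\mathbb E[D_k\mid E_\infty]\le\frac{\mathbb E[D_k\mathbf 1_{E_k}]}{1-\epsilon_m}\le\frac{\exp(\alpha K\sum_l\eta_l^2)}{1-\epsilon_m}\,D_1e^{-2\alpha t_k}.$$
Because $p>1/2$, the last fraction tends to one as $m\to\infty$. This proves (a). ∎

The right side of (3.7) is $\exp(-(2\alpha\gamma+o(1))k^{1-p}/(1-p))$ for $p<1$, and $O(k^{-2\alpha\gamma})$ for $p=1$. Under the spanning condition, the same proof gives (3.7) for the tilted scheme.

**Remark 3.6 (conventional weights).** An admissible single-sample scheme with conventional weights has $\mathbb E[\|V_k\|\mid\mathcal F_k]=C(\theta_k)$, however its probabilities are chosen. Lemma 3.4 with $\phi=C^2$ gives
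$$\liminf_k\eta_k^{-1}\mathbb E[D_k\mid E_\infty]\ge\Gamma_1^2/(2B-\iota).$$
Hence, on every loss with spanning gradients, (3.7) is of strictly smaller order than the error of any such scheme. This includes the scheme of [1], whose rate cannot be improved by a finer analysis.

**Remark 3.7 (cost).** A step of our schemes evaluates all $n$ gradients, as a direct implementation of [1] does. In case (a), most of these evaluations can be skipped. Fix $h$ with $\eta_1\le h\le1/K$. With probability $\eta_k/h$, take the RR step with its weights multiplied by $h/\eta_k$, and otherwise stay in place.

This scheme is unbiased, and (3.9) holds with $Kh$ in place of $K\eta_k$. Thus $D_{k\wedge\tau}$ is a supermartingale, $\mathbb P(E_\infty)\ge1-D_1/R^2$, and $\mathbb E[D_k\mathbf 1_{E_k}]\le D_1e^{-\alpha(2-Kh)t_k}$. The expected number of gradient evaluations at step $k$ is $n\eta_k/h$, which tends to zero.

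### 3.4. Lower bounds

We now show that Theorem 3.5 is the best possible bound in terms of $\alpha$ and $g_1,\dots,g_n$. The curvatures of the hard instance come from the dual of (3.6).

**Theorem 3.8.** *Let $\alpha>0$, let $g_1,\dots,g_n\in\mathbb R^d$ sum to zero, and fix $b$. There are quadratic functions $l_i$ with $\nabla l_i(0)=g_i$ and $L(\theta)=\frac\alpha2\|\theta\|^2$, and a radius $R$, with the following properties. Fix $G>0$, $\delta\in(0,1)$ and $\theta_1\in\mathcal U_1$, and let $m$ be sufficiently large.*

*(a) Every $G$-admissible scheme satisfies $\mathbb E[D_k\mid E_\infty]\ge(1-\delta)D_1e^{-2\alpha t_k}$ for all $k$.*

*Suppose in addition that $\Gamma_b>0$ and $\theta_1\notin\operatorname{span}\{g_1,\dots,g_n\}$.*

*(b) Every $G$-admissible scheme with batch size $b$ satisfies*
$$\liminf_{k\to\infty}\eta_k^{-1}\mathbb E[D_k\mid E_\infty]\ge\frac{\Gamma_b^2}{2\alpha-\iota}.$$

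*(c) Every sequence of the form (3.1) with batch size $b$ that stays in $\mathcal U$ satisfies $\limsup_k k\|\theta_k\|\ge\Gamma_b/(2\alpha)$. Here the weights need be neither unbiased nor bounded.*

*Proof.* If $\Gamma_b=0$, take $l_i(\theta)=\langle g_i,\theta\rangle+\frac\alpha2\|\theta\|^2$ and $R=1$.

Suppose $\Gamma_b>0$. The function $\Phi_b$ is finite, convex and positively homogeneous on $\mathbb R^n_+$. Let $a$ be a subgradient at the interior point $(\frac1n,\dots,\frac1n)$. By homogeneity, $\frac1n\sum_ia_i=\Gamma_b$ and $\langle a,\lambda\rangle\le\Phi_b(\lambda)$ for all $\lambda\ge0$. In particular,
$$\langle a,w\rangle\le\|g(w)\|\quad\text{for every }w\ge0\text{ with at most }b\text{ nonzero entries}. \tag{3.10}$$
Set
$$\ell=\frac{\Gamma_b}{\alpha},\qquad R=\frac\ell4,\qquad l_i(\theta)=\langle g_i,\theta\rangle+\frac{a_i}{2\ell}\|\theta\|^2 .$$
In both cases $L(\theta)=\frac\alpha2\|\theta\|^2$, so we may take $B=\alpha$.

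(a) We may assume $\theta_1\ne0$. Let $\Pi_k=\prod_{l<k}(1-\alpha\eta_l)$. For large $m$,
$$\Pi_k\ge\exp\Big(-\alpha t_k-\alpha^2\sum_l\eta_l^2\Big)\ge\tfrac12e^{-\alpha t_k},\qquad\|\theta_{k\wedge\tau}\|\le2R .$$
By unbiasedness, $\theta_{k\wedge\tau}/\Pi_{k\wedge\tau}$ is a martingale. Hence
$$\theta_1=\Pi_k^{-1}\mathbb E[\theta_k\mathbf 1_{E_\infty}]+\mathbb E\big[\Pi_{k\wedge\tau}^{-1}\theta_{k\wedge\tau}\mathbf 1_{\tau<\infty}\big].$$
By Lemma 3.3 with $A=\alpha$, the last term has norm at most $4R\epsilon_m$. For large $m$, Jensen's inequality gives
$$\mathbb E[D_k\mid E_\infty]\ge\|\mathbb E[\theta_k\mathbf 1_{E_\infty}]\|^2\ge\Pi_k^2\big(\|\theta_1\|-4R\epsilon_m\big)^2 .$$
Both $\epsilon_m$ and $\sum_l\eta_l^2$ tend to zero as $m\to\infty$, which proves (a).

(b) Put $A_k=\langle a,w_k\rangle/\ell$, so that $V_k=g(w_k)+A_k\theta_k$. For $\theta_k\in\mathcal U$,
$$\|V_k\|\ge A_k(\ell-\|\theta_k\|). \tag{3.11}$$
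This follows from (3.10) and the triangle inequality if $A_k>0$, and it is trivial otherwise.

Choose a unit vector $e$ orthogonal to all $g_i$ with $\langle e,\theta_1\rangle>0$, and let $y_k=\langle e,\theta_k\rangle$. Then $\langle e,V_k\rangle=A_ky_k$. If $\theta_k$ and $\theta_{k+1}$ both lie in $\mathcal U$, then (3.11) gives
$$y_{k+1}=(1-\eta_kA_k)y_k,\qquad\eta_kA_k\le\frac{\|\theta_k\|+\|\theta_{k+1}\|}{\ell-\|\theta_k\|}\le\frac23. \tag{3.12}$$
Thus $y_k>0$ on $E_k$.

Unbiasedness in the direction $e$ now forces $\mathbb E[A_k\mid\mathcal F_k]=\alpha$ on $E_k$. By (3.11) and Jensen's inequality,
$$\mathbb E[\|V_k\|^2\mid\mathcal F_k]\ge(\Gamma_b-\alpha\|\theta_k\|)^2 .$$
Lemma 3.4 proves (b).

(c) Suppose that $\|\theta_k\|\le c/k$ for all large $k$, with $c<\ell/2$. By (3.12), there is $\nu\in(0,1)$ with $\eta_kA_k\le\nu/k$ for all large $k$. Then $y_k\ge c'k^{-\nu}$ for some $c'>0$, which contradicts $y_k\le c/k$. ∎

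**Remark 3.9 (the threshold $n=d+1$).** Consider Lebesgue-almost every configuration $(g_i)$ with sum zero. If $n>d$, the $g_i$ span $\mathbb R^d$, and one sample per step gives (3.7). If $n\le d$, they do not span and any $n-1$ of them are independent. Then $\Gamma_b>0$ for every $b<n$, so in the worst case only the full batch beats the rate $k^{-p}$. Part (c) shows that even biased schemes cannot converge exponentially on the hard instance.

### 3.5. Degenerate minima and arbitrary starting points

Lemma 3.2 does not involve the Hessian. Combined with Łojasiewicz's length argument, it therefore covers degenerate and non-isolated minima. The events $E_k$ and $E_\infty$ are defined from $\mathcal U$ as before.

**Theorem 3.10.** *Let $\theta_*$ be a local minimum at which the $g_i$ span $\mathbb R^d$, and put $f=L-L(\theta_*)$. Suppose that near $\theta_*$ the gradient $\nabla L$ is $B$-Lipschitz and $\|\nabla L\|\ge\mu f^\beta$, with $\mu>0$ and $\beta\in[1/2,1)$. Then there are $\bar\eta>0$, a ball $\mathcal U$ around $\theta_*$ and, for each $\delta\in(0,1)$, a neighborhood $\mathcal U_1$ of $\theta_*$ with the following property. For any deterministic step sizes $0<\eta_k\le\bar\eta$ and any $\theta_1\in\mathcal U_1$, the optimal RR scheme satisfies $\mathbb P(E_\infty)\ge1-\delta$ and, for $k\ge2$,*
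$$(1-\delta)\,\mathbb E[f(\theta_k)\mid E_\infty]\le\begin{cases}f(\theta_1)\,e^{-\mu^2t_k/2},&\beta=1/2,\\[2pt]\big((\beta-\tfrac12)\mu^2t_k\big)^{-1/(2\beta-1)},&\beta>1/2.\end{cases}$$

*Proof.* Choose $R$ so that the hypotheses, the bound $f\ge0$ and the bound $N_b\le\rho\|\nabla L\|$ all hold on the ball of radius $2R$ around $\theta_*$. Let $\mathcal U$ have radius $R$, and put $\bar\eta=1/(B\rho^2)$. A step from $\mathcal U$ has length $\eta_kN_b\le R$, so it stays in the larger ball. With $f_k=f(\theta_k)$, smoothness gives on $E_k$
$$\mathbb E[f_{k+1}\mid\mathcal F_k]\le f_k-\tfrac12\eta_k\|\nabla L(\theta_k)\|^2. \tag{3.13}$$
By concavity of $x\mapsto x^{1-\beta}$ and the inequality $\|\nabla L\|\ge\mu f^\beta$,
$$\mathbb E[f_{k+1}^{1-\beta}\mid\mathcal F_k]\le f_k^{1-\beta}-\frac{(1-\beta)\mu}{2\rho}\,\eta_kN_b(\theta_k).$$
This also holds when $f_k=0$, since the iterate then does not move.

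Summing over $k$, the expected length of the path up to its exit from $\mathcal U$ is at most $2\rho f_1^{1-\beta}/((1-\beta)\mu)$. An exit requires length at least $R/2$ if $\|\theta_1-\theta_*\|\le R/2$. Markov's inequality therefore gives $\mathbb P(E_\infty)\ge1-\delta$ when $\mathcal U_1$ is small.

Let $X_k=\mathbb E[f_k\mathbf 1_{E_k}]$. By (3.13) and Jensen's inequality, $X_{k+1}\le X_k-\frac12\mu^2\eta_kX_k^{2\beta}$. This proves the case $\beta=1/2$. For $\beta>1/2$, convexity of $x\mapsto x^{1-2\beta}$ gives
$$X_{k+1}^{1-2\beta}\ge X_k^{1-2\beta}+(\beta-\tfrac12)\mu^2\eta_k$$
as long as $X_{k+1}>0$. Summing completes the proof. ∎

With a constant step size, the rate is linear for $\beta=1/2$ and $O(k^{-1/(2\beta-1)})$ otherwise. The corresponding local rate for SGD in [21] is $O(k^{-1/(4\beta-1)+\epsilon})$ for every $\epsilon>0$.

The noise of our schemes also vanishes at saddle points, so the avoidance theorems of [18, 15] do not apply directly. For the tilted scheme, enough noise remains in the direction of approach.

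**Theorem 3.11.** *Suppose that the $\nabla l_i$ are bounded, and that $L$ is $C^3$ and coercive with Lipschitz gradient. Suppose that $L$ has finitely many critical points, and that at each of them the Hessian is invertible and the $\nabla l_i$ span $\mathbb R^d$. Use the step sizes (1.1) with $p<1$ and $m$ large. Then, from every non-critical starting point, the tilted RR scheme converges almost surely to a local minimum $\theta_\infty$, and*
$$\lim_{k\to\infty}\frac{\log\|\theta_k-\theta_\infty\|}{t_k}=-\lambda_{\min}\big(\nabla^2L(\theta_\infty)\big).$$

The proof is in Appendix C.

## 4. Conclusion

The rate $k^{-p}$ for resampling and reweighting is tied to the conventional choice of weights. When the individual gradients at a minimum span the parameter space, another unbiased choice attains the rate of gradient descent. When they do not, the optimal worst-case constant is $\Gamma_b^2/(2\alpha-\iota)$. These results concern convergence to a local minimum, and they do not assert that the minimum reached is global.

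## Appendix A. Proof of Lemma 3.3

Put $c=\alpha/(16G^2)$. Take $m$ so large that
$$\eta_1G\le\frac R5,\qquad\eta_1G^2\le\frac{\alpha R^2}4,\qquad A\eta_1\le\frac{c\alpha R^2}8,\qquad A\sum_i\eta_i^2\le\frac{cR^2}4 .$$
Let $\xi_i=-2\langle\theta_i,V_i-\nabla L(\theta_i)\rangle\mathbf 1_{E_i}$. Given $\mathcal F_i$, this variable is centered and lies in an interval of length $4RG$. Hoeffding's lemma gives
$$\mathbb E[e^{s\xi_i}\mid\mathcal F_i]\le e^{2s^2R^2G^2}\le e^{s\alpha R^2/8}\qquad(0\le s\le c).$$
Since the step sizes decrease, for each $l$ the process
$$Y_k^l=\exp\Big(\frac c{\eta_l}\sum_{i=l}^{k-1}\eta_i\big(\xi_i-\tfrac18\alpha R^2\big)\Big),\qquad k\ge l,$$
is a nonnegative supermartingale. Optional stopping gives $\mathbb E[Y^l_\tau\mathbf 1_{l\le\tau<\infty}]\le1$.

On $\{\tau<\infty\}$, let $l-1$ be the last index before $\tau$ with $D_{l-1}\le R^2/4$. Then $D_l\le R^2/2$, so $l<\tau$. For $l\le i<\tau$ we have $D_i>R^2/4$, and hence
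$$D_{i+1}-D_i\le\eta_i(\xi_i-2\alpha D_i+\eta_iG^2)\le\eta_i\big(\xi_i-\tfrac14\alpha R^2\big).$$
Summing and using $D_\tau\ge R^2$, we obtain
$$\log Y_\tau^l\ge\frac c{\eta_l}\Big(\frac{R^2}2+\frac{\alpha R^2}8(t_\tau-t_l)\Big)\ge\frac{cR^2}{2\eta_l}+A(t_\tau-t_l)\ge\frac{cR^2}{4\eta_l}+At_\tau .$$
The last step uses $\eta_lt_l\le\sum_i\eta_i^2$. Therefore
$$e^{At_\tau}\mathbf 1_{\tau<\infty}\le\sum_le^{-cR^2/(4\eta_l)}\,Y_\tau^l\,\mathbf 1_{l\le\tau<\infty}.$$
Taking expectations proves the bound. Dominated convergence gives $\epsilon_m\to0$. ∎

## Appendix B. Proof of Lemma 3.4

We use Chung's lemma [6] in the following form. Let $X_k\ge0$, $a>\iota$ and $c\ge0$. If
$$X_{k+1}\le(1-a\eta_k)X_k+(c+o(1))\eta_k^2,$$
then $\limsup X_k/\eta_k\le c/(a-\iota)$. If the reverse inequality holds, then $\liminf X_k/\eta_k\ge c/(a-\iota)$. Both statements follow on dividing by $\eta_{k+1}$, since $\eta_k/\eta_{k+1}=1+(\iota+o(1))\eta_k$ and $\sum_k\eta_k=\infty$.

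We have $t_k\ge\gamma\log\frac{k+m}{1+m}$. Lemma 3.3 with $A=3/\gamma$ therefore gives
$$\mathbb P(k<\tau<\infty)=O(k^{-3})=o(\eta_k^2).$$
Put $X_k=\mathbb E[D_k\mathbf 1_{E_k}]$. Since $D_{k+1}\le4R^2$ on $E_k$,
$$X_{k+1}=\mathbb E[D_{k+1}\mathbf 1_{E_k}]+o(\eta_k^2),\qquad X_k=\mathbb P(E_\infty)\,\mathbb E[D_k\mid E_\infty]+o(\eta_k^2). \tag{B.1}$$

First apply Chung's lemma to (3.5) with the crude bound $\|V_k\|\le G$. This gives $X_k=O(\eta_k)$, so $\theta_k\mathbf 1_{E_k}\to0$ in probability. Consequently $\mathbb E[\phi(\theta_k)\mathbf 1_{E_k}]\to\phi(0)\mathbb P(E_\infty)$.

Under the upper bound on the second moment, (3.5) and (B.1) now give
$$X_{k+1}\le(1-2\alpha\eta_k)X_k+\big(\phi(0)\mathbb P(E_\infty)+o(1)\big)\eta_k^2 .$$
Under the lower bound, they give the reverse inequality with $B$ in place of $\alpha$. Chung's lemma and (B.1) prove both claims. ∎

## Appendix C. Proof of Theorem 3.11

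*Step 1: convergence to a critical point.* The scheme is unbiased, and $V_k$ is bounded by Lemma 3.2. Also $L$ is bounded below with Lipschitz gradient, $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Under these conditions, almost surely $L(\theta_k)$ converges and $\nabla L(\theta_k)\to0$ [4, Proposition 3]. By coercivity the iterates are bounded. Their increments tend to zero and the critical set is finite, so they converge to a critical point.

By Lemma 3.2, there is $K$ such that $\|V_k\|\le K\|\theta_k-\bar\theta\|$ for every critical point $\bar\theta$. Take $m$ with $K\eta_1\le1/2$. Then no iterate is critical.

Fix a critical point and translate it to the origin. Let $H$ be its Hessian, $\lambda$ the smallest eigenvalue of $H$, and $e$ a corresponding unit eigenvector.

*Step 2: polar coordinates.* Put
$$\omega_k=\frac{\theta_k}{\|\theta_k\|},\qquad Q_k=\omega_k^\top H\omega_k,\qquad Z_k=\frac{V_k-\nabla L(\theta_k)}{\|\theta_k\|}.$$
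The $Z_k$ are bounded martingale differences. Taylor expansion gives, with deterministic constants in the error terms,
$$\log\|\theta_{k+1}\|-\log\|\theta_k\|=-\eta_k(Q_k+\omega_k^\top Z_k)+O(\eta_k^2+\eta_k\|\theta_k\|), \tag{C.1}$$
$$\omega_{k+1}-\omega_k=-\eta_k\big(H\omega_k-Q_k\omega_k+(I-\omega_k\omega_k^\top)Z_k\big)+O(\eta_k^2+\eta_k\|\theta_k\|). \tag{C.2}$$
The martingale terms in both lines have almost surely convergent sums.

On $\{\theta_k\to0\}$, the sequence $\omega_k$ is therefore an asymptotic pseudotrajectory of the flow $\dot\omega=-H\omega+(\omega^\top H\omega)\omega$ on the sphere [3, Proposition 4.1]. The function $\omega^\top H\omega$ is a strict Lyapunov function for this flow, and it takes finitely many values on the equilibria. In this situation all limit points are equilibria with a common value [3, Theorem 5.7 and Proposition 6.4]. Hence they are eigenvectors of $H$ for a single eigenvalue $\lambda'$.

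By (C.1), $t_k^{-1}\log\|\theta_k\|\to-\lambda'$. Since $\theta_k\to0$ and $H$ is invertible, $\lambda'>0$. As $p<1$, it follows that $\|\theta_k\|\le\eta_k$ eventually.

It remains to show that $\lambda'=\lambda$. Otherwise $\zeta_k=\langle e,\omega_k\rangle$ tends to zero. It thus suffices to prove that each event
$$F_k=\{\zeta_l\to0,\ \text{and }\|\theta_l\|\le\eta_l\text{ for all }l\ge k\}$$
has probability zero.

*Step 3: the angular noise is nondegenerate.* When $\|\theta_l\|\le\eta_l$, (C.2) gives
$$\zeta_{l+1}=\big(1+\eta_l(Q_l-\lambda)\big)\zeta_l+\eta_l\chi_l+O(\eta_l^2),\qquad\chi_l=-\langle e-\zeta_l\omega_l,Z_l\rangle, \tag{C.3}$$
where $Q_l\ge\lambda$.

By (3.4), index $i$ is drawn with probability at least $c_i/(3C)$. The covariance of the sampled direction $u_j$ is therefore at least
$$\tfrac13\big(M/C-\nabla L\,\nabla L^\top/C^2\big),$$
which is uniformly positive definite near the origin. The length $\|V_l\|$ is $\mathcal F_l$-measurable and at least $\|\nabla L(\theta_l)\|$, which is of order $\|\theta_l\|$. Hence there is $c>0$ with $\mathbb E[\chi_l^2\mid\mathcal F_l]\ge c$ whenever $l$ is large, $\|\theta_l\|\le\eta_l$ and $|\zeta_l|\le1/2$.

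*Step 4: non-convergence of $\zeta_l$ to zero.* We use Pemantle's two-step argument [18]. Fix a large $k$, and put $v=\sum_{l\ge k}\eta_l^2$ and $r=\sqrt{cv}/4$. Both $\eta_k$ and $v$ are $o(r)$. Let $T$ be the first $l\ge k$ with $|\zeta_l|\ge r$ or $\|\theta_l\|>\eta_l$.

For $k\le l<T$, (C.3) gives $\mathbb E[\zeta_{l+1}^2-\zeta_l^2\mid\mathcal F_l]\ge c\eta_l^2/2$ and $|\zeta_{l+1}|\le2r$. Summing yields $\frac12cv\,\mathbb P(T=\infty\mid\mathcal F_k)\le4r^2$. Thus $\mathbb P(T<\infty\mid\mathcal F_k)\ge1/2$.

Suppose $T<\infty$. If $\|\theta_T\|>\eta_T$, then $F_k$ fails. Otherwise, by symmetry, assume $\zeta_T\ge r$. The martingale with increments $\eta_l\chi_l$, $l\ge T$, has conditional variance at most $c_1v$ for a constant $c_1$. By the one-sided maximal Chebyshev inequality, it stays above $-r/4$ with conditional probability at least
$$\frac{(r/4)^2}{(r/4)^2+c_1v}=\frac{c}{c+256c_1}=:\pi_0>0.$$
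On this event, (C.3) and induction give $\zeta_l\ge r/2$ for as long as $\|\theta_l\|\le\eta_l$. Indeed, the drift is nonnegative and the errors sum to $O(v)\le r/4$. So $F_k$ fails here too.

We conclude that $\mathbb P(F_k\mid\mathcal F_k)\le1-\pi_0/2$ for all large $k$. Since $F_j\subseteq F_k$ for $j\le k$, Lévy's zero–one law gives $\mathbb P(F_j)=0$ for every $j$. Hence, almost surely on $\{\theta_k\to0\}$, we have $\lambda=\lambda'>0$. The limit is therefore a local minimum, and the stated exponent holds. ∎
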